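# A Sharp Packing Law for the Duality Gap in Timely Truck Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the duality gap of minimum-emission path and speed planning under a hard deadline, and more generally under $k-1$ budgets. On a single trip, the Lagrangian bound can miss the optimum by a constant factor. We prove that this cannot be typical at many distance scales. We assume that per-mile emission and resource use vary within a fixed ratio, that road distance is comparable to straight-line distance, and that the budgets have a fixed relative slack. Group the trips in a square region into classes of doubling length, and let $\gamma$ be the relative gap of a trip at its worst budget. Then the class averages of $\gamma^{(k+1)/2}$ sum to at most a constant that is independent of the size of the network. No randomness, planarity, or convexity is needed. Conversely, every sequence obeying such a bound lies, up to a constant factor, below the mean gaps of some such network. For a deadline alone, the worst-case mean gap over $J$ classes is therefore $\Theta(J^{-2/3})$. The law also holds for the sub-trips of any optimal route with short segments, without the geometric assumption. For a deadline alone, we attain the bound with polylogarithmically many shortest-path computations. On $R\times R$ grids with i.i.d. segments, we show that with high probability every trip of length $\ell$ has relative gap $O(\sqrt{(\log R)/\ell})$.

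**Index Terms**—Timely transportation, emission, Lagrangian relaxation, duality gap, restricted shortest path

## I. INTRODUCTION

Long-haul trucks are a major source of road emissions, and much of their freight has a delivery deadline. Both the route and the speeds affect how much a truck emits, so the two should be planned together.

Su *et al.* [1] study this problem for engines whose emission rate jumps when the gear or the injection strategy changes. They show that mixing two speeds makes the emission of each road segment a convex function of its travel time. They then put a price on time and search for the right price, computing one shortest path per step. The resulting Lagrangian bound certifies the quality of their plan after the computation.

Mixing speeds does not remove all non-convexity, because a truck cannot mix two routes. Suppose two roads offer the (emission, time) pairs $(2,1)$ and $(1,2)$, and the deadline is $1.5$. The optimum is $2$, while the Lagrangian bound is $1.5$. The example can be scaled to any length, so no a priori bound makes the gap small on every trip. Yet price-based methods have long been standard for constrained routing [2], [3], [4]. It is natural to ask what limits their gap on a road network.

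We show that a large gap uses up a finite resource. A long trip can have a substantial gap only if it offers trade-offs that its shorter parts do not. Per mile, all trade-offs lie in a bounded set, so new ones cannot keep appearing as trips get longer. Our **contributions** are as follows. Throughout, per-mile quantities vary within a fixed ratio and budgets have a fixed relative slack.

▷ We prove a packing law for $k\ge2$ criteria, such as emission, time, and fuel. The relative gap, raised to the power $(k+1)/2$, is summable over distance scales. This holds along any optimal route with short segments (Theorem 1). It also holds over all trips in a region where road distance is comparable to straight-line distance (Theorem 2).

▷ We prove a converse (Theorem 4). Up to a constant factor, any profile of gaps that the law allows is reached or exceeded by some network. The exponent is therefore optimal for every $k$.

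▷ For $k=2$, we give a dual-based algorithm that meets the deadline exactly and whose excess over the Lagrangian bound obeys the same law (Theorem 3).

▷ On grids with i.i.d. segments, we prove a polynomially small gap for all long trips at once, with high probability (Theorem 5).

Table I compares these results with earlier ones.

| Work | Instances | Statement about the gap |
|---|---|---|
| [1], [4] | Any network | Bound known after solving |
| [9], [10] | Separable problems, e.g., a fixed route | At most a few terms of the sum |
| [11] | Complete graph, random weights | Relative gap $o(1)$ |
| Theorems 1, 2, 4 | Worst case, bounded per-mile ratios | Sharp summability over scales |
| Theorem 5 | Grid, i.i.d. bounded segments | $O(\sqrt{(\log R)/\ell})$ for all trips |

TABLE I: Guarantees on the duality gap.

## II. RELATED WORK

**Restricted shortest paths and truck planning.** Lagrangian methods for the restricted shortest path problem go back to Handler and Zang [2]; see also [3]. Deng *et al.* [4] add speed planning, and Su *et al.* [1] add discontinuous emission rates. Approximation schemes range from [5], [6] to the faster algorithms in [7] and the near-linear-time algorithm in [8]. These schemes approximate the optimum. They do not tell us how close the Lagrangian bound is to it.

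**Bounds on duality gaps.** The Shapley–Folkman lemma [9] gives small gaps for separable problems [10]. Route choice is not separable, as the two-road example shows. The closest routing result we know is by Frieze and Tkocz [11]. They obtain a vanishing relative gap on the complete graph with independent random weights, for a range of budgets. We know of no earlier a priori bound that forces small gaps on most trips when the weights are adversarial.

**Sources of our techniques.** Telescoping a monotone quantity over scales is the idea behind quantitative differentiation [12], [13]. The form of our law and its converse is modeled on Jones's traveling salesman theorem [14]. Passing to a parallel body before measuring caps is in the spirit of Dudley [15]. Our step is to measure a trade-off set by the volume of its parallel body, and to combine this with a repeated use of the Shapley–Folkman lemma. The proof of Theorem 5 cuts paths and reassembles translated pieces, as in work on periodic metrics [16] and first-passage percolation [17], [18].

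## III. MODEL AND PROBLEM FORMULATION

### A. Network and Plans

The network is a directed multigraph $G=(V,E)$, finite except in Theorem 5. Each segment $e$ has a length $D^e>0$ and a nonempty compact set $Z^e\subset\mathbb R^k$ of *options*, where $k\ge2$. In an option $z$, the coordinate $z_1$ is emission, $z_2$ is time, and any further coordinates are other budgeted quantities. Units may be chosen separately for each coordinate. We assume throughout that, for some $\Lambda\ge1$,

$$D^e\le z_i\le\Lambda D^e\qquad\text{for all } e\in E,\ z\in Z^e,\ 1\le i\le k. \tag{1}$$

The model of [1] is the case $k=2$, with $Z^e$ the closure of the set of (emission, time) pairs allowed on $e$. Condition (1) then says that speed and emission per mile are bounded above and away from zero. The sets $Z^e$ need not be convex or connected. A node may also record one of finitely many speeds and gears, so shifting costs can be included as long as (1) holds.

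A *plan* is a walk with one option for each traversal of a segment. Its *outcome* is the sum of these options. Let $Z(o,d)$ be the set of outcomes of plans from $o$ to $d$, and let $\operatorname{dist}(o,d)$ be the shortest road distance. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We say that $z$ *dominates* $z'$ if $z\le z'$.

**Lemma 1.** *A plan from $o$ to $d$ that is longer than $\Lambda\operatorname{dist}(o,d)$ is strictly worse in every coordinate than any plan on a shortest path. Every plan is dominated by one on a simple path of length at most $\Lambda\operatorname{dist}(o,d)$, whose outcome lies in $[0,\Lambda^2\operatorname{dist}(o,d)]^k$.*

*Proof.* By (1), each coordinate of an outcome lies between the length of the plan and $\Lambda$ times that length. Deleting a cycle lowers every coordinate. ∎

### B. The Duality Gap

For budgets $b=(b_2,\dots,b_k)$, define

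$$\mathrm{OPT}(b)=\min\{z_1: z\in Z(o,d),\ z_i\le b_i\text{ for } i\ge2\},$$

$$\mathrm{DUAL}(b)=\sup_{\lambda\ge0}\ \min_{z\in Z(o,d)}\Big[z_1+\sum_{i\ge2}\lambda_i(z_i-b_i)\Big].$$

For $k=2$, these are the optimum and the dual optimum of [1]. By Lemma 1, we may restrict $Z(o,d)$ to a compact subset. The minimax theorem then gives

$$\mathrm{DUAL}(b)=\min\{y_1: y\in\operatorname{conv}Z(o,d),\ y_i\le b_i\text{ for } i\ge2\}. \tag{2}$$

Fix $\eta\in(0,1]$. We say that $b$ *has slack $\eta$* if some outcome $z$ satisfies $(1+\eta)z_i\le b_i$ for all $i\ge2$. For $k=2$, this means that the deadline is at least $1+\eta$ times the fastest travel time. The experiments in [1] have $\eta\ge0.05$. The *gap* of a trip with $o\ne d$ is

$$\gamma(o,d)=\sup_{b\text{ with slack }\eta}\ \frac{\mathrm{OPT}(b)-\mathrm{DUAL}(b)}{\mathrm{OPT}(b)}\in[0,1].$$

The worst budget is chosen separately for each trip.

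**Lemma 2.** *Suppose that for every $y\in\operatorname{conv}Z(o,d)$ there is $z\in Z(o,d)$ with $z\le y+\varepsilon\mathbf 1$. Then*

$$\gamma(o,d)\le \frac{2\Lambda^2\varepsilon}{\eta\operatorname{dist}(o,d)}.$$

*Proof.* Write $\ell=\operatorname{dist}(o,d)$ and $\theta=\varepsilon/(\eta\ell)$. The claim is trivial if $\theta\ge1$, so assume $\theta<1$.

Let $y^*$ attain (2), and let $z^\circ$ witness the slack. By Lemma 1 we may assume $z_1^\circ\le\Lambda^2\ell$. For $i\ge2$ we have $b_i-z_i^\circ\ge\eta z_i^\circ\ge\eta\ell$. Hence $y=(1-\theta)y^*+\theta z^\circ$ satisfies $y_i\le b_i-\varepsilon$ for $i\ge2$.

An outcome $z\le y+\varepsilon\mathbf 1$ is therefore feasible, and

$$\mathrm{OPT}(b)\le\mathrm{DUAL}(b)+\theta\Lambda^2\ell+\varepsilon\le \mathrm{DUAL}(b)+2\Lambda^2\varepsilon/\eta .$$

The claim follows because $\mathrm{OPT}(b)\ge\ell$. ∎

### C. Problem Formulation

We ask how large $\gamma$ can be on many trips at once. Fix a smallest scale $\ell_0>0$ and a *circuity* $\kappa\ge1$. We consider two families of trips.

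**Corridors.** A *corridor* of length $L$ is a Borel map $\pi:[0,L]\to V$ such that

$$\kappa^{-1}(t-s)\le\operatorname{dist}(\pi(s),\pi(t))\le\kappa(t-s)\qquad\text{whenever } t-s\ge\ell_0. \tag{3}$$

For example, take the route of a shortest, fastest, or optimal plan whose segments have length at most $\ell_0/2$. Let $\pi(s)$ be its last node at or before mile $s$. By Lemma 1, no part of this route is longer than $\Lambda$ times the distance between its ends. So (3) holds with $\kappa=2\Lambda$. A trip from $\pi(s)$ to $\pi(t)$ may use the whole network.

**Regions.** A *region* is a square $\Omega$ of side $R\ge8\ell_0$ with a Borel map $\nu:\Omega\to V$, such as the nearest junction, satisfying

$$\kappa^{-1}|x-y|\le\operatorname{dist}(\nu(x),\nu(y))\le\kappa|x-y|\qquad\text{whenever } |x-y|\ge\ell_0. \tag{4}$$

Let $J=\lfloor\log_2(R/4\ell_0)\rfloor$. For $0\le j<J$, *class $j$* consists of the pairs $(x,y)\in\Omega^2$ with $2^j\ell_0\le|x-y|<2^{j+1}\ell_0$. We write $\mathbb E_j$ for the average over trips $(\nu(x),\nu(y))$ with $(x,y)$ uniform in class $j$.

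From now on, $p=(k+1)/2$.

## IV. A PACKING LAW FOR THE DUALITY GAP

The main property of routing that we use is that plans can be concatenated. The derivation has three steps.

- Lemma 3 shows that a trip can rarely offer much more than its two halves together.
- Lemma 4 shows that otherwise its set of outcomes is nearly convex.
- Lemma 5 sums the resulting errors over all scales.

### A. Bisection Families

A *bisection family* is a finite complete binary tree with the following data. Each node $v$ has a size $|v|>0$ and a nonempty compact set $S_v\subset[0,|v|]^k$. The children $v',v''$ of $v$ have size $|v|/2$ and satisfy

$$S_{v'}+S_{v''}\subset S_v. \tag{5}$$

Let $K_v=\operatorname{conv}(S_v)/|v|\subset[0,1]^k$. For an internal node, let $M_v=(K_{v'}+K_{v''})/2$. By (5), $M_v\subset K_v$. Define

$$\alpha(v)=\max_{y\in K_v}\ \min_{y'\in M_v}|y-y'|,$$

and set $\alpha(v)=\sqrt k$ at the leaves. Let $\mathcal T_i(v)$ be the set of descendants $i$ levels below $v$, and define

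$$\sigma(v)=\sum_{i\ge0}2^{-i}\max_{u\in\mathcal T_i(v)}\alpha(u).$$

The sum stops at the leaves. Note that $\sigma(v)$ depends only on the subtree of $v$. Below, $C_k$ denotes constants that depend only on $k$.

**Lemma 3.** *In a bisection family with root $r$, we have $\sum_v|v|\,\alpha(v)^p\le C_k|r|$.*

*Proof.* Let $B$ be the ball of radius $\sqrt k$ centered at the origin. For a nonempty compact convex set $K\subset[0,1]^k$, define

$$\Phi(K)=\operatorname{vol}(K+B)^{1/k}\le\Phi_{\max}:=1+2\sqrt k .$$

Fix an internal node $v$. The set $M_v+B$ is the Minkowski average of $K_{v'}+B$ and $K_{v''}+B$. The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/k}$ is concave under such averages [19]. Hence

$$\Phi(M_v)\ge\tfrac12\big(\Phi(K_{v'})+\Phi(K_{v''})\big). \tag{6}$$

Write $\alpha=\alpha(v)\le\sqrt k$, and suppose $\alpha>0$. Let $y\in K_v$ be at distance $\alpha$ from $M_v$, let $y'$ be its nearest point in $M_v$, and put $n=(y-y')/\alpha$. Since $M_v$ is convex,

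$$M_v+B\subset\{x:\ n\cdot(x-y)\le\sqrt k-\alpha\}.$$

So a cap of height $\alpha$ of the ball $y+B\subset K_v+B$ lies outside $M_v+B$. The base of this cap has radius $(2\sqrt k\,\alpha-\alpha^2)^{1/2}\ge\sqrt\alpha$. The cone inscribed in the cap gives

$$\operatorname{vol}(K_v+B)-\operatorname{vol}(M_v+B)\ge\omega_{k-1}\,\alpha^{p}/k,$$

where $\omega_{k-1}$ is the volume of the unit ball in $\mathbb R^{k-1}$. The left side is at most $k\Phi_{\max}^{k-1}(\Phi(K_v)-\Phi(M_v))$. Therefore $\Phi(K_v)-\Phi(M_v)\ge c\,\alpha^p$, with $c>0$ depending only on $k$. This also holds when $\alpha=0$.

Combining this with (6) yields

$$c\,|v|\,\alpha(v)^p\le|v|\Phi(K_v)-|v'|\Phi(K_{v'})-|v''|\Phi(K_{v''}).$$

Summed over internal nodes, the right side telescopes to at most $\Phi_{\max}|r|$. The leaves contribute $k^{p/2}|r|$ to the sum in the lemma. ∎

We next use the Shapley–Folkman lemma [9], [19]. It states that any point of $\sum_i\operatorname{conv}S_i\subset\mathbb R^k$ can be written as $\sum_i y_i$, where $y_i\in\operatorname{conv}S_i$ for every $i$ and $y_i\in S_i$ for all but at most $k$ indices.

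**Lemma 4.** *Every $y\in\operatorname{conv}S_v$ is within distance $k|v|\sigma(v)$ of $S_v$.*

*Proof.* We maintain a collection of nodes whose subtrees partition the leaves below $v$. Each node $u$ in the collection carries a point $y_u$. A node is either *settled*, with $y_u\in S_u$, or *open*, with $y_u\in\operatorname{conv}S_u$. At stage $i$ there are at most $k$ open nodes, all in $\mathcal T_i(v)$. At stage $0$, the only node is $v$, which is open with $y_v=y$.

Suppose the open nodes at stage $i$ are internal. Move each open point $y_u$ to its nearest point in

$$|u|M_u=\operatorname{conv}S_{u'}+\operatorname{conv}S_{u''}.$$

This moves it by at most $|u|\alpha(u)$. Replace the open nodes by their children, and apply the Shapley–Folkman lemma to the sum of the moved points. This leaves that sum unchanged and settles all but at most $k$ of the children.

If the open nodes are leaves, move each $y_u$ to any point of $S_u$. The distance is at most $\sqrt k\,|u|=|u|\alpha(u)$.

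Stage $i$ thus moves the total $\sum_u y_u$ by at most $k\,2^{-i}|v|\max_{u\in\mathcal T_i(v)}\alpha(u)$. At the end all nodes are settled, so the total lies in $S_v$ by (5). ∎

**Lemma 5.** *In a bisection family with root $r$, we have $\sum_v|v|\,\sigma(v)^p\le C_k|r|$.*

*Proof.* For a function $g$ on the nodes, let $\|g\|=(\sum_v|v|\,|g(v)|^p)^{1/p}$. Define

$$m_i(v)=\Big(2^{-i}\sum_{u\in\mathcal T_i(v)}\alpha(u)^p\Big)^{1/p}.$$

Each node has at most one ancestor $i$ levels above it, so $\|m_i\|\le\|\alpha\|$. Also, $\alpha(u)\le2^{i/p}m_i(v)$ for every $u\in\mathcal T_i(v)$. The triangle inequality gives

$$\|\sigma\|\le\sum_{i\ge0}2^{-i(1-1/p)}\|m_i\|\le\frac{\|\alpha\|}{1-2^{-(1-1/p)}},$$

where we used $p>1$. Now apply Lemma 3. ∎

### B. Corridors and Regions

**Theorem 1.** *Under (1), every corridor of length $L$ satisfies*

$$\iint_{\substack{0\le s<t\le L\\ t-s\ge\ell_0}}\gamma(\pi(s),\pi(t))^{p}\,\frac{ds\,dt}{t-s}\ \le\ C_k\Big(\frac{\Lambda^4\kappa^2}{\eta}\Big)^{p}L .$$

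The trivial bound $\gamma\le1$ would give order $L\log(L/\ell_0)$.

*Proof.* Let $A=\Lambda^2\kappa$. For an interval $I=[s,t]$ of length at least $\ell_0$, define its size and its set by

$$|I|=A(t-s),\qquad S_I=Z(\pi(s),\pi(t))\cap[0,|I|]^k.$$

The set $S_I$ is compact, since only finitely many walks contribute to it. By Lemma 1 and (3), every outcome of the trip is dominated by a point of $S_I$.

Halve $I$ repeatedly until the pieces have length in $[\ell_0,2\ell_0)$. Concatenating plans gives (5), so we obtain a bisection family and a number $\sigma(I)$. This number is a measurable function of $(s,t)$, because $\pi$ takes finitely many values and $S_I$ increases with $t-s$ when the end nodes are fixed. Lemmas 2 and 4 give

$$\gamma(\pi(s),\pi(t))\le\frac{2k\Lambda^4\kappa^2}{\eta}\,\sigma(I). \tag{7}$$

It remains to integrate $\sigma^p$. Fix $\rho\in[\ell_0,2\ell_0)$ and an integer $n\ge0$ with $2^n\rho>L$. For a shift $\xi$, consider the intervals

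$$[\xi+i2^j\rho,\ \xi+(i+1)2^j\rho]\subset[0,L],\qquad i\in\mathbb Z,\ j\ge0.$$

The maximal ones have disjoint interiors, and the others are their descendants. By Lemma 5, the sum of $\operatorname{length}(I)\,\sigma(I)^p$ over all these intervals is at most $C_kL$. Averaging over $\xi\in[0,2^n\rho)$ gives

$$\sum_{j\ge0:\ 2^j\rho\le L}\ \int_0^{L-2^j\rho}\sigma([s,s+2^j\rho])^p\,ds\le C_kL .$$

Integrating against $d\rho/\rho$ over $[\ell_0,2\ell_0)$ yields

$$\iint_{t-s\ge\ell_0}\sigma([s,t])^p\,\frac{ds\,dt}{t-s}\le C_kL. \tag{8}$$

Together with (7), this proves the theorem. ∎

**Theorem 2.** *Under (1), every region satisfies*

$$\sum_{j=0}^{J-1}\mathbb E_j\big[\gamma^{(k+1)/2}\big]\le C,$$

*where $C$ depends only on $k,\Lambda,\kappa,\eta$. Consequently, at most $C\varepsilon^{-(k+1)/2}$ classes have mean gap above $\varepsilon$, and*

$$\frac1J\sum_{j=0}^{J-1}\mathbb E_j[\gamma]\le\Big(\frac CJ\Big)^{2/(k+1)}. \tag{9}$$

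*Proof.* Let $C'$ be the coefficient of $L$ in Theorem 1. Write $y=x+\ell n$ with $n$ a unit vector, so that $dy/|x-y|^2=dn\,d\ell/\ell$. For fixed $n$, divide $\Omega$ into chords parallel to $n$. By (4), the restriction of $\nu$ to each oriented chord is a corridor. The chord lengths integrate to $R^2$, so Theorem 1 gives

$$\iint_{|x-y|\ge\ell_0}\gamma(\nu(x),\nu(y))^p\,\frac{dx\,dy}{|x-y|^2}\le2\pi C'R^2 .$$

Restricting $x$ to the central square of side $R/2$ shows that class $j$ has measure at least $\frac{3\pi}{4}R^2(2^j\ell_0)^2$. On that class, $|x-y|^2\le4(2^j\ell_0)^2$. Hence $\mathbb E_j[\gamma^p]$ is at most $16/(3\pi R^2)$ times the part of the integral over class $j$. Summing over $j$ proves the first claim with $C=32C'/3$. The other two follow from Jensen's inequality. ∎

Choosing a class uniformly, as in (9), agrees up to constant factors with the inverse-square gravity law for trip demand.

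## V. A DUAL-BASED ALGORITHM WITH AN A PRIORI GUARANTEE

In this section $k=2$. We write $T$ for the deadline and $T^f$ for the fastest travel time.

### A. One Price Is Not Enough

A small gap does not imply that a shortest path for some price is a good plan.

**Example 1.** Two parallel roads have $n$ segments each, with $n\ge6$ even. Their options per segment are $(2,1)$ and $(1,2)$. At each of the $n+1$ cross-sections, a hub is joined to both roads by two-way ramps with option $(1,1)$. The trip runs from the first hub to the last, and $T=1.5n+2$.

The dual bound is $1.5n+2$, and changing roads once gives emission $1.5n+6$. However, for every price the shortest path stays on one road. A search over a single price, as in [1], therefore returns emission $2n+2$.

### B. The Splicing Algorithm

Let the trip be given by an interval $I$ of a corridor, for instance the straight line between its ends in a region. Take the bisection family of $I$ from the proof of Theorem 1. Let $H$ be its height, and set

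$$a=|I|,\qquad\mu=\frac{4a}{\eta T^f}.$$

By Lemma 1 and (3), $4\le\mu\le4A\kappa/\eta$.

For a node $v$ and a price $\lambda\ge0$, let $z_v^\lambda$ be a plan for the sub-trip $v$ that minimizes $z_1+\lambda z_2$, and let $W_v(\lambda)$ be the minimum. We identify plans with their outcomes. Finding $z_v^\lambda$ takes one shortest-path computation with segment weights $\min_{z\in Z^e}(z_1+\lambda z_2)$, as in [1]. By Lemma 1, $z_v^\lambda\in S_v$.

**Algorithm 1** Splice$(v,\tau)$

1. If $v$ is a leaf, return $z_v^0$.
2. For each price $\lambda$, let $z^\lambda$ denote the concatenation $z_{v'}^\lambda+z_{v''}^\lambda$.
3. If $z^0$ takes time at most $\tau$, return $z^0$.
4. If $z^\mu$ takes time more than $\tau$, return $z^\mu$.
5. Bisect $[0,\mu]$ to find $\lambda<\lambda'\le\lambda+2^{-H}$ such that $z^\lambda$ takes time more than $\tau$ and $z^{\lambda'}$ takes time at most $\tau$.
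6. If $z_{v'}^{\lambda'}+z_{v''}^{\lambda}$ takes time at most $\tau$, set $z^*=z_{v''}^{\lambda}$ and $u=v'$. Otherwise set $z^*=z_{v'}^{\lambda'}$ and $u=v''$.
7. Return $z^*$ joined with Splice$(u,\tau-z_2^*)$.

The *splicing algorithm* runs Splice$(I,\,T-2^{-i-1}\eta T^f)$ for $i=0,\dots,H$, and also computes a fastest plan. Among these plans, it returns one of least emission that meets the deadline.

For the analysis, define a penalized cost and a dual bound with capped price:

$$P_\tau(z)=z_1+\mu\max\{z_2-\tau,0\},\qquad\varphi_v(\tau)=\max_{0\le\lambda\le\mu}\big(W_v(\lambda)-\lambda\tau\big).$$

**Lemma 6.** *The output $z$ of* Splice$(v,\tau)$ *satisfies*

$$P_\tau(z)\le\varphi_v(\tau)+(1+\mu)|v|\sigma(v)+2^{1-H}|v|.$$

*Proof.* See Appendix VIII-A. ∎

**Theorem 3.** *Let $k=2$, assume (1) and (3), and let $T\ge(1+\eta)T^f$. The splicing algorithm returns a plan $z$ with $z_2\le T$ and*

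$$\frac{z_1-\mathrm{DUAL}(T)}{\mathrm{OPT}(T)}\le\frac{24\Lambda^4\kappa^4}{\eta}\,\sigma(I).$$

*Hence Theorems 1 and 2 hold, with different constants, when $\gamma$ is replaced by the supremum of the left side over these deadlines.*

*Proof.* Write $\sigma=\sigma(I)\ge2^{-H}$ and $\mathcal E=2\mu a\sigma$. We show that some candidate meets the deadline and has emission at most $\mathrm{DUAL}(T)+3\mathcal E$.

If $2\mu\sigma>1$, the fastest plan is such a candidate, since its emission is at most $a<\mathcal E$.

Otherwise, choose $i\in\{0,\dots,H\}$ with $2\mu\sigma\le2^{-i}<4\mu\sigma$. Let

$$\tau=T-2^{-i-1}\eta T^f=T-2^{1-i}a/\mu,$$

and let $z$ be the output of Splice$(I,\tau)$. Since $\varphi_I\le\mathrm{DUAL}$ and $\mu\ge3$, Lemma 6 gives

$$z_1+\mu\max\{z_2-\tau,0\}\le\mathrm{DUAL}(\tau)+\mathcal E. \tag{10}$$

On $[T^f,\infty)$, the function $\mathrm{DUAL}$ is convex and non-increasing, with values in $[0,a]$. It is therefore $(\mu/2)$-Lipschitz on $[(1+\eta/2)T^f,\infty)$, which contains $\tau$.

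If $z_2>\tau$, then $z_1\ge\mathrm{DUAL}(z_2)\ge\mathrm{DUAL}(\tau)-\frac\mu2(z_2-\tau)$. With (10), this gives

$$z_2-\tau\le2\mathcal E/\mu=4a\sigma\le T-\tau.$$

So $z$ meets the deadline. Moreover, (10) gives

$$z_1\le\mathrm{DUAL}(T)+\tfrac\mu2(T-\tau)+\mathcal E\le\mathrm{DUAL}(T)+3\mathcal E .$$

The stated bound follows from $\mu\le4A\kappa/\eta$ and $a\le A\kappa\,\mathrm{OPT}(T)$. The last claim follows from (8). ∎

**Time Complexity.** There are $H+1$ runs of Algorithm 1. Each has at most $H+1$ levels, and each level uses $O(H+\log\mu)$ prices. For a trip of length $\ell$ and fixed $\Lambda,\kappa$, the total is $O(\log^3(2\ell/(\eta\ell_0)))$ shortest-path computations.

## VI. TIGHTNESS AND RANDOM NETWORKS

### A. The Converse

Up to a constant factor, the packing law is the only limit on how large the gaps of the different classes can be together.

**Theorem 4.** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $\varepsilon_0,\dots,\varepsilon_{J-1}\ge0$ satisfy $\sum_j\varepsilon_j^{(k+1)/2}\le1$. Then there are a network with $\Lambda=7k-5$ and one option per segment, and a region with $\kappa=2$ and $J$ classes, such that*

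$$\mathbb E_j[\gamma]\ge c_k\,\varepsilon_j\qquad\text{for every } j \text{ and every } \eta\in(0,1].$$

*Proof.* See Appendix VIII-B. ∎

Taking $\varepsilon_j=J^{-2/(k+1)}$ shows that (9) has the right order, and that no smaller exponent works in Theorem 2. The worst-case mean gap is of order $J^{-2/3}$ for a deadline alone, and of order $J^{-1/2}$ when a fuel budget is added. The networks in the proof are dense. We do not claim tightness among sparse or planar networks.

### B. Grids with Independent Segments

The slow decay in Theorem 4 comes from new kinds of road appearing at every scale. When the segments are independent and identically distributed, the gap decays polynomially and no trip is exceptional.

**Theorem 5.** *Let $G$ be the lattice $\mathbb Z^2$, with a unit segment in each direction between neighbors. Let the sets $Z^e$ be i.i.d. random nonempty compact subsets of $[1,\Lambda]^k$. There is $C=C(k,\Lambda)$ such that, for every $R\ge2$, with probability at least $1-1/R$,*

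$$\gamma(o,d)\le\frac C\eta\sqrt{\frac{\log R}{\operatorname{dist}(o,d)}}\qquad\text{for all distinct nodes } o,d\in[0,R]^2 .$$

*Proof.* See Appendix VIII-C. ∎

## VII. CONCLUSION

We determined how large the duality gap of timely truck planning can be across distance scales, assuming bounded per-mile ratios, bounded circuity, and budgets with slack. The gaps are summable to the power $(k+1)/2$, and this is sharp. For a deadline alone, splicing shortest paths attains the bound and meets the deadline exactly.

The deterministic results bound averages over trips. They do not certify a particular trip in advance, and we have not optimized their constants. Two questions remain open: whether the exponent improves on planar networks, and whether the single-price search of [1] is asymptotically optimal for every deadline on grids with continuously distributed i.i.d. segments.

## VIII. APPENDIX

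### A. Proof of Lemma 6

We use induction on the height of $v$.

At a leaf, $\varphi_v(\tau)\ge\mu\max\{-\tau,0\}$ and $z\in[0,|v|]^2$. Hence $P_\tau(z)\le\varphi_v(\tau)+(1+\mu)|v|$, which suffices because $\sigma(v)=\sqrt2$.

Now let $v$ be internal. The point $z_v^\lambda$ is within $|v|\alpha(v)$ of $\operatorname{conv}S_{v'}+\operatorname{conv}S_{v''}$. On that set, $z_1+\lambda z_2$ is at least $W_{v'}(\lambda)+W_{v''}(\lambda)$. So for $0\le\lambda\le\mu$,

$$W_{v'}(\lambda)+W_{v''}(\lambda)-\lambda\tau\le\varphi_v(\tau)+(1+\mu)|v|\alpha(v). \tag{11}$$

If the algorithm returns in line 3 or line 4, then $P_\tau(z)$ equals the left side of (11) at $\lambda=0$ or $\lambda=\mu$, respectively. The claim follows.

Otherwise, let $\lambda,\lambda'$ be as in line 5. For either child $w$, we have $W_w(\lambda')\le W_w(\lambda)+2^{-H}|w|$, by evaluating $z_w^\lambda$ at price $\lambda'$. Hence both $z=z_w^\lambda$ and $z=z_w^{\lambda'}$ satisfy

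$$z_1+\lambda z_2\le W_w(\lambda)+2^{-H}|w|. \tag{12}$$

Let $\tau'=\tau-z_2^*$. By the choice in line 6, $z_u^\lambda$ takes time more than $\tau'$ and $z_u^{\lambda'}$ takes time at most $\tau'$. So some convex combination $y$ of these two outcomes has $y_2=\tau'$, and therefore $\varphi_u(\tau')\le y_1$. By (11) and (12),

$$\begin{aligned}z_1^*+\varphi_u(\tau')&\le(z_1^*+\lambda z_2^*)+(y_1+\lambda y_2)-\lambda\tau\\&\le\varphi_v(\tau)+(1+\mu)|v|\alpha(v)+2^{-H}|v|.\end{aligned}$$

If $z'$ is the output of the recursive call, then $P_\tau(z^*+z')=z_1^*+P_{\tau'}(z')$. The induction hypothesis now gives the claim, because $|u|=|v|/2$ and $|v|\alpha(v)+|u|\sigma(u)\le|v|\sigma(v)$. ∎

### B. Proof of Theorem 4

Let $m=k-1$, $Q=[0,1]^m$, and $\delta_j=\varepsilon_j/100$. At scale $j$ we introduce a road type that beats all earlier types by $\delta_j$ per mile at a suitable price.

**Step 1: choosing the types.** Start with $f_0\equiv0$ on $Q$. Given $f_j$, let $x_j$ minimize it, put $h_j=f_j(x_j)$, and define

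$$f_{j+1}(x)=\max\big\{f_j(x),\ h_j+\delta_j-\tfrac12|x-x_j|^2\big\}.$$

The numbers $h_j$ are non-decreasing. Since $f_j\ge h_j$, the increment $f_{j+1}-f_j$ is at most $\delta_j$, and it vanishes when $|x-x_j|\ge\sqrt{2\delta_j}$. Therefore

$$h_j\le\int_Qf_j\le\sum_i\delta_i(8\delta_i)^{m/2}\le\frac1{100}.$$

Choose $x_j'\in Q$ that differs from $x_j$ only in the first coordinate, by exactly $\sqrt{\delta_j}$.

For $x\in\mathbb R^m$ and $h\ge0$, define the per-mile vector

$$U(x,h)=\big(|x|^2-3\,\mathbf 1\cdot x+3m+2-h,\ \ 2\cdot\mathbf 1+x\big)\in\mathbb R\times\mathbb R^m.$$

The types are the *express* type $U(-\mathbf 1,0)=(7m+2,\mathbf 1)$ and, for each $j$,

$$U_j=U(x_j,h_j+\delta_j),\qquad U_j'=U(x_j',h_j).$$

All their coordinates lie in $[1,\Lambda]$, where $\Lambda=7m+2=7k-5$.

**Step 2: the network.** Let $\ell_0=8000$, $L_j=2^j\ell_0$, and $R=2^{J+2}\ell_0$. The nodes are the integer points of $[0,R]^2$, and $\nu$ maps each point to a nearest node.

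Join every ordered pair of nodes at Euclidean distance $\ell$ by parallel segments of length $\ell$. There is one express segment, and there are segments of types $U_j$ and $U_j'$ for each $j$ with $L_j\le\ell$. The single option of a segment is $\ell$ times its type. Then (1) holds, and (4) holds with $\kappa=2$.

**Step 3: a budget and a price.** Fix $j$ with $\delta:=\delta_j>0$, and fix nodes $o,d$ at distance $\ell\in[L_j,1.001L_j]$. Write $\bar z=(z_2,\dots,z_k)$. Let

$$y=\ell\big(\tfrac34U_j+\tfrac14U_j'\big),\qquad b=\bar y.$$

By (2), $\mathrm{DUAL}(b)\le y_1$. Since $b\ge2\ell\mathbf 1$, the express segment shows that $b$ has slack $1$ and that $\mathrm{OPT}(b)\le\Lambda\ell$.

Let $\psi(z)=z_1+\lambda\cdot\bar z$ with $\lambda=3\cdot\mathbf 1-2x_j\ge\mathbf 1$, and let $\psi^*=\psi(U_j)\ge4$. Expanding the square gives

$$\psi(U(x,h))=\psi^*+c(x,h),\qquad c(x,h)=|x-x_j|^2+h_j+\delta-h .$$

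In particular, $\psi(y)=\ell(\psi^*+\delta/2)$, and $c\ge-1$ for every type.

Call a type *old* if it is the express type, or $U_i$ with $i<j$, or $U_i'$ with $i\le j$. Every old type $U(x,h)$ has $h\le h_j+\frac12|x-x_j|^2$. For $U_i$ this follows from the definition of $f_j$, and for the others from $h\le h_j$. Hence

$$c(x,h)\ge\delta+\tfrac12|x-x_j|^2\qquad\text{for old types.} \tag{13}$$

**Step 4: no plan comes close.** Suppose that a feasible plan $z$ has $z_1<y_1+\delta\ell/4$. Let $s=b-\bar z\ge0$. Let its segments have lengths $\ell_e$ and types $U(x^e,h^e)$. Write $c_e=c(x^e,h^e)$ and $\ell'=\sum_e\ell_e\ge\ell$. Since $\lambda\ge\mathbf 1$, we have $\psi(z)+\|s\|_1<\psi(y)+\delta\ell/4$. That is,

$$\psi^*(\ell'-\ell)+\sum_e\ell_ec_e+\|s\|_1<\tfrac34\delta\ell. \tag{14}$$

Using $c_e\ge-1$ and $\psi^*\ge4$, we get $\ell'<1.5\,\ell<L_{j+1}$. So the plan uses only $U_j$ and old types, and all terms on the left of (14) are nonnegative.

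By (13) and (14), the plan must use a segment of type $U_j$, and that segment has length at least $L_j$. Also, (14) gives $\ell'-\ell<3\delta\ell/16$. The old segments therefore have total length at most $\ell'-L_j<\ell/300$.

The equation $\bar z=b-s$ can be written as

$$\sum_{e\text{ old}}\ell_e(x^e-x_j)=\tfrac\ell4(x_j'-x_j)-s-(\ell'-\ell)(2\cdot\mathbf 1+x_j).$$

By (14) and $\delta\le1/100$, the first coordinate of the right side has absolute value at least

$$\tfrac14\ell\sqrt\delta-\tfrac34\delta\ell\ge\tfrac16\ell\sqrt\delta .$$

Now (13) and the Cauchy–Schwarz inequality give

$$\sum_e\ell_ec_e\ge\frac12\cdot\frac{\ell^2\delta/36}{\ell/300}>\delta\ell,$$

which contradicts (14). Hence $\mathrm{OPT}(b)-\mathrm{DUAL}(b)\ge\delta\ell/4$, and

$$\gamma(o,d)\ge\frac{\varepsilon_j}{400\Lambda}.$$

Finally, every pair of points of the square at distance in $[L_j+2,\ 1.001L_j-2]$ is mapped by $\nu$ to such a trip. This range has width at least $L_j/2000$. These pairs therefore form a fraction of class $j$ that is bounded below by an absolute constant. ∎

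### C. Proof of Theorem 5

We use two published results.

*Talagrand's inequality* [20]. Let $\omega$ have finitely many independent coordinates, and let $\mathcal A$ be an event. Define

$$d_T(\omega,\mathcal A)=\sup_{w\ge0,\ |w|\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{e:\ \omega_e\ne\omega'_e}w_e.$$

Then $\Pr(\mathcal A)\Pr(d_T(\omega,\mathcal A)\ge t)\le e^{-t^2/4}$.

*The Stromquist–Woodall theorem* [21]. Given $n$ finite non-atomic measures on an interval and $\theta\in[0,1]$, some union of at most $n$ subintervals carries the fraction $\theta$ of each measure.

All constants below depend only on $k$ and $\Lambda$.

**Step 1: plans can be moved at small cost.** For nodes $x,x'$ and $g\in\mathbb Z^k$, let

$$F(x,x',g)=\min_{z\in Z(x,x')}\ \max_i\,(z_i-g_i).$$

If $x=x'$, this is deterministic. Otherwise, by Lemma 1, the minimum is attained on a simple path with at most $n=\Lambda\operatorname{dist}(x,x')$ segments. In particular, $F$ depends on finitely many option sets.

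Suppose that $F\le r$ in one configuration and $F\ge r+t$ in another. The two must differ on at least $t/\Lambda$ segments of the first configuration's minimizing path. Talagrand's inequality, with weights $n^{-1/2}$ on that path, gives

$$\Pr(F\le r)\Pr(F\ge r+t)\le\exp\!\big(-t^2/(4\Lambda^2n)\big).$$

So $F$ deviates from its median by $t$ or more with probability at most $4\exp(-t^2/(4\Lambda^2n))$. The median depends only on $x'-x$ and $g$.

Fix a constant $C_0$, to be taken large enough for Step 2. Take a union bound over all $x,x',g$ with coordinates at most $C_0R$ in absolute value. There are polynomially many such triples in $R$. With probability at least $1-1/R$, each of these values of $F$ is within $O(\sqrt{\operatorname{dist}(x,x')\log R})$ of its median.

Assume that this event holds. Let $z$ be the outcome of a plan from $x$ to $x'$, and apply the bound with $g=\lceil z\rceil$, so that $F(x,x',g)\le0$. For any translate of the pair $(x,x')$, we obtain a plan between the translated nodes with outcome at most

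$$z+O\big(1+\sqrt{\operatorname{dist}(x,x')\log R}\big)\mathbf 1, \tag{15}$$

provided that the nodes and $g$ stay in the stated range.

**Step 2: cutting and reassembling.** Let $\ell=\operatorname{dist}(o,d)\le2R$ and $y\in\operatorname{conv}Z(o,d)$. By Carathéodory's theorem and Lemma 1, $y\ge\sum_{i=0}^k\theta_iz^i$ for a convex combination of plans $z^i$, each with at most $\Lambda\ell$ segments.

Parametrize plan $i$ by length, and consider $k+4$ measures on it. The first $k$ record its criteria, spread uniformly over each segment. The other four record the distance traveled in each compass direction. By the Stromquist–Woodall theorem, at most $k+4$ subintervals carry the fraction $\theta_i$ of each measure. Round their endpoints to nodes.

Doing this for every $i$ produces $O(1)$ pieces, each with at most $\Lambda\ell$ segments. Their outcomes sum to at most $y+O(1)\mathbf 1$, and their displacements sum to $d-o+O(1)$.

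Starting from $o$, lay these displacements end to end, and realize each one using (15). All nodes and outcomes involved have coordinates $O(R)$, so a constant $C_0$ suffices. Finish with $O(1)$ further segments to reach $d$. The resulting plan has outcome at most

$$y+O\big(\sqrt{\ell\log R}\big)\mathbf 1 .$$

Lemma 2 completes the proof. ∎
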